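# Mixing Public Datasets for Private Machine Learning: The Limits of Gradient Subspace Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Subspace Distance (GSD), due to Gu, Kamath and Wu, scores a public dataset by comparing its top-$k$ gradient subspace with the private one. Their experiments show that a combination of datasets can beat each of its members. We determine how far selection by GSD extends from single datasets to mixtures. Call a dataset $\kappa$-conditioned if the eigenvalues of its gradient second-moment matrix satisfy $0<\lambda_1\le\kappa(\lambda_k-\lambda_{k+1})$. Pooling $\kappa$-conditioned datasets of GSD at most $\rho$ gives GSD at most $\sqrt{\kappa+1}\,\rho$, and no smaller factor holds for all $k$. The same number is the approximation threshold for choosing a mixture. A polynomial-time algorithm comes within a factor $\sqrt{\kappa+1}$, plus a small additive error, of the best $\kappa$-conditioned mixture of arbitrary candidates. For every $\kappa>1$, any smaller factor is NP-hard when $k$ is part of the input. For $k=1$ and $\kappa\ge3$, we determine the whole approximability curve, except at one point where it jumps.

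## 1 Introduction

The noise added by differentially private stochastic gradient descent [ACG+16] grows with the size of the model. One remedy is to estimate a low-dimensional subspace from public gradients and project the private gradients onto it [ZWB21, YZCL21]. The benefit depends heavily on which public data is used.

Gu, Kamath and Wu [GKW23] proposed choosing the public dataset whose top-$k$ gradient subspace is closest to the private one. Their score, GSD, is cheap to compute and tracks accuracy well in their experiments. In their Section 6.7 they also try combinations. Two chest X-ray collections, each at distance $0.32$, pool to distance $0.30$ and give a better model. Pooling one of them with the unrelated CIFAR-100 gives $0.33$ and a slightly worse model.

These observations suggest two questions. *Is it safe to pool datasets that are all close to the private data? And can one efficiently find the combination with the smallest GSD?*

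We show that the two questions have the same quantitative answer. It is governed by the condition number $\lambda_1/(\lambda_k-\lambda_{k+1})$, where the $\lambda_i$ are the eigenvalues of the gradient second-moment matrix. Call a dataset or mixture *$(\kappa,\rho)$-good* if its condition number is at most $\kappa$ and its GSD is at most $\rho$.

**Table 1.** Each entry is the worst GSD obtained by pooling $(\kappa,\rho)$-good datasets. Unless P = NP, it is also the best GSD that a polynomial-time algorithm can guarantee, up to arbitrarily small error, when some mixture of its candidates is $(\kappa,\rho)$-good.

| Regime | Tight bound |
|---|---|
| $k$ unrestricted, $\kappa>1$, best constant factor | $\sqrt{\kappa+1}\cdot\rho$ |
| any fixed $k$, $\kappa\ge3$, $\rho\to0$ | $\big(\frac{\kappa+1}{2\sqrt\kappa}+o(1)\big)\cdot\rho$ |
| $k=1$, $\kappa\ge3$, $\rho\ne1/\sqrt\kappa$ | $\Psi_\kappa(\rho)$, defined in Section 4.4 |

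Our contributions are as follows.

1. **Pooling good datasets can hurt, and we find the exact worst-case factor.** No bad dataset needs to be present. For $k=1$ and $\kappa=100$, two datasets at distance $0.11$ can pool to one whose subspace is orthogonal to the private subspace.

2. **A simple algorithm matches the pooling bounds on arbitrary candidates.** It combines eigendecompositions with multiplicative weights. Only the mixture it competes against needs a spectral gap.

3. **No polynomial-time algorithm does better, unless P = NP.** This holds in every row of Table 1, even when the good mixture is an unweighted pool of some candidates. For $k=1$ and $\kappa\ge3$ there is a sharp transition. If $\rho<1/\sqrt\kappa$, one can find a mixture with GSD below $1/\sqrt2$. If $\rho>1/\sqrt\kappa$, improving on the trivial bound $1$ by any constant is NP-hard.

## 2 Related Work

**Choosing Public Data.** The method of [GKW23] evaluates an explicit list of candidates, which cannot include all $2^N$ pools when the number $N$ of sources is large. Chen et al. [CATP26] learn mixtures of public datasets privately, using a different criterion. Kovačević et al. [KCSM26] study dataset selection for private ridge regression. We know of no earlier approximation guarantee or hardness result for minimizing subspace distance over mixtures.

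**Pooling in PCA.** Wang et al. [WMS26] show that screening sources can beat naive pooling when learning a shared subspace. Fries et al. [FRBP26] study worst-case alternatives to pooled PCA. For our pooling question, a direct use of the Davis–Kahan theorem [DK70] gives a factor of order $\kappa$ at small distances, whereas the correct order is $\sqrt\kappa$. Our angle doubling adapts the reflection behind their $\sin2\theta$ theorem. We also use a standard expression for the excess risk of PCA [VL13, RW20] and the extremal configuration of the Kantorovich–Wielandt inequality [HJ13, Section 7.4].

**Minimizers of Sums.** Hendrickx and Rabbat [HR20] bound the minimizer of a sum of well-conditioned convex functions in terms of the individual minimizers, with a factor of order $\sqrt\kappa$. Zamani et al. [ZGH24] characterize the possible minimizers. Our small-distance pooling bound is a counterpart of these results for subspaces. At larger distances eigenvalues can cross, and the constant changes.

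**Hardness of Nonconvex Programs.** Encoding two-prover games as quadratic programs goes back to Feige and Lovász [FL92] and Bellare and Rogaway [BR95], and we start from that idea. A mixture problem offers no hard constraints on the weights beyond their sum. We therefore need an encoding that stays sound when its constraints are violated by any constant factor.

## 3 Preliminaries

**Notation.** The model dimension is $p$, the subspace dimension is $k<p$, and $P$ is the orthogonal projector onto the private $k$-dimensional subspace. We represent a public dataset with per-sample gradient matrix $G\in\mathbb R^{m\times p}$ by $C=G^\top G/m$. Every positive semidefinite matrix arises this way, already for linear losses. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$, and its gap is $\gamma(C)=\lambda_k-\lambda_{k+1}$.

A *mixture* of nonzero candidates $C_1,\dots,C_N$, with $N\ge2$, is $C_w=\sum_jw_jC_j$ for a probability vector $w$. Pooling examples corresponds to weights proportional to the dataset sizes.

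**Definition 1 (GSD [GKW23]).** *If rank-$k$ projectors $P,M$ have principal angles $\varphi_1,\dots,\varphi_k$, let*
$$d(P,M)^2=\sum_i\sin^2\varphi_i=k-\operatorname{tr}(PM)=\tfrac12\|P-M\|_F^2 .$$
*A top projector of $C$ projects onto the span of $k$ orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. We set $\mathrm{GSD}(C)=d(P,M)$ for a top projector $M$.*

In case of ties we take the top projector farthest from $P$. Our lower bounds hold under every tie-breaking rule.

**Definition 2 (Good Dataset).** *$C$ is $(\kappa,\rho)$-good if $0<\lambda_1\le\kappa\gamma(C)$ and $\mathrm{GSD}(C)\le\rho$.*

**Definition 3 (Doubled Projector).** *Take principal vectors $v_i$ of $P$ and $q_i=\cos\varphi_i\,v_i+\sin\varphi_i\,e_i$ of $M$. The $v_i$, together with the $e_i$ for which $\varphi_i>0$, are orthonormal. Put $\psi_i=\min\{2\varphi_i,\pi/2\}$. Then $M^+$ is the projector onto the span of the vectors $m_i=\cos\psi_i\,v_i+\sin\psi_i\,e_i$.*

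We use two published results.

**Multiplicative Weights** [CL06, Theorem 2.2]. Let $\ell^1,\dots,\ell^T\in[-1,1]^N$. Start from uniform $w^1$ and set $w^{t+1}_j\propto w^t_j\exp(-\sqrt{\ln N/T}\,\ell^t_j)$. Then $\sum_t\langle w^t-w,\ell^t\rangle\le2\sqrt{T\ln N}$ for every probability vector $w$.

**Label Cover** [AS98, ALM+98, Raz98]. An instance is a simple bipartite graph on $Z\cup Z'$ in which all vertices of $Z$ have the same positive degree, with a map $\pi_{zz'}:[L]\to[L]$ on each edge. A labeling $\ell$ satisfies an edge if $\pi_{zz'}(\ell(z))=\ell(z')$. For every $\delta>0$ there is an $L$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where none satisfies more than a $\delta$ fraction.

## 4 Gradient Subspace Distance of Mixtures

GSD is neither convex nor continuous in the mixture weights. Algorithm 1 uses a substitute for its gradient. It pushes the current subspace further away from $P$ and penalizes the candidates that prefer the resulting subspace to $P$.

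> **Algorithm 1: Mixing by Angle Doubling**
>
> **Input:** projector $P$, candidates $C_1,\dots,C_N$ rescaled to trace one, number of rounds $T$
>
> **Output:** mixture weights
>
> 1. Let $w^1$ be uniform.
> 2. For $t=1,\dots,T$:
>    - compute the top projector $M_t$ of $C_{w^t}$;
>    - set $W_t=M_t^+-P$;
>    - set $w_j^{t+1}\propto w_j^t\exp\big(-\sqrt{\ln N/T}\,\operatorname{tr}(C_jW_t)\big)$.
> 3. Return the $w^t$ that minimizes $d(P,M_t)$.

Rescaling the candidates leaves the set of mixtures unchanged up to scalars, so it loses nothing. We analyze the algorithm in exact arithmetic. Using polynomially many bits adds only inverse-polynomial errors to the inequalities below.

Write
$$K=\frac{\kappa+1}{2\sqrt\kappa},\qquad U_\kappa(\rho)=\min\big\{(\kappa+1)\rho^2,\ \ K^2\rho^2+2(\kappa+1)^2\rho^4\big\}.$$

### 4.1 Doubling Separates a Mixture from All Much Better Ones

**Lemma 4.1 (Separation).** *Let $M$ be a rank-$k$ projector, $D=d(P,M)$ and $W=M^+-P$.*

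1. *If $M$ is a top projector of $C$, then $\operatorname{tr}(CW)\ge0$.*
2. *If $C$ is $(\kappa,\rho)$-good and $\operatorname{tr}(CW)\ge-\xi\gamma(C)$ with $\xi\in[0,1]$, then $D^2\le U_\kappa(\rho)+3\xi$.*

*Proof.* **Part 1.** Fix $i$ with $\varphi_i>0$. The vector $q_i'=-\sin\varphi_i\,v_i+\cos\varphi_i\,e_i$ is orthogonal to the range of $M$. Hence $q_i^\top Cq_i'=0$ and $q_i^\top Cq_i\ge q_i'^\top Cq_i'$. In the plane of these two vectors, the Rayleigh quotient is therefore nonincreasing in the angle from $q_i$ on $[0,\pi/2]$. That angle is $\varphi_i$ for $v_i$, and it is $\psi_i-\varphi_i\in[0,\varphi_i]$ for $m_i$. So $m_i^\top Cm_i\ge v_i^\top Cv_i$, and we sum over $i$.

**Part 2.** Scale $C$ so that $\gamma(C)=1$, and let $Q$ be its top projector. Since $U_\kappa$ is increasing, we may take $\rho=d(P,Q)$. Work in an eigenbasis of $C$ and put $t=(\lambda_k+\lambda_{k+1})/2$. Every rank-$k$ projector $Y$ satisfies
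$$\operatorname{tr}\big(C(Q-Y)\big)=\sum_{i\le k}(\lambda_i-t)(1-Y_{ii})+\sum_{i>k}(t-\lambda_i)Y_{ii}.\tag{1}$$
The nonnegative numbers $1-Y_{ii}$ for $i\le k$ sum to $d(Q,Y)^2$, and so do the $Y_{ii}$ for $i>k$. Thus (1) lies between $d(Q,Y)^2$ and $\kappa\,d(Q,Y)^2$. Applying this to $Y=P$ and $Y=M^+$ gives
$$\operatorname{tr}(CW)\le\kappa\rho^2-d(Q,M^+)^2 .$$
The $k$ largest eigenvalues of $P+M^+$ are $1+\cos\psi_i$. Therefore
$$\rho^2+d(Q,M^+)^2=2k-\operatorname{tr}\big(Q(P+M^+)\big)\ge\sum_i(1-\cos\psi_i)=\sum_i\min\{2\sin^2\varphi_i,1\}\ge D^2 .$$
Combining the last two displays,
$$D^2\le(\kappa+1)\rho^2+\xi.\tag{2}$$

For the second term of $U_\kappa$, note that the $i$-th diagonal entry of $(Y-Q)^2$ is $1-Y_{ii}$ for $i\le k$ and $Y_{ii}$ otherwise. So (1) equals $\frac12\sum_{i,j}h_{ij}(Y-Q)_{ij}^2$, where $h_{ij}=|\lambda_i-t|+|\lambda_j-t|$. We have $h_{ij}\in[1,2\kappa]$ always, and $h_{ij}\in[1,\kappa]$ when exactly one of $i,j$ is at most $k$.

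Put $X=P-Q$ and $s=\kappa/(\kappa+1)$. Completing the square in each entry of $W$,
$$\operatorname{tr}(CW)+\frac s2\|W\|_F^2=\frac12\sum_{i,j}\Big(-2h_{ij}X_{ij}W_{ij}-(h_{ij}-s)W_{ij}^2\Big)\le\frac12\sum_{i,j}\frac{h_{ij}^2}{h_{ij}-s}X_{ij}^2 .$$
The convex function $h^2/(h-s)$ equals $\kappa+1$ at $h=1$ and at $h=\kappa$. It is at most $2(\kappa+1)$ at $h=2\kappa$. Also $\|X\|_F^2=2\rho^2$. The two diagonal blocks of $X$ are semidefinite with traces $-\rho^2$ and $\rho^2$, so each has squared Frobenius norm at most $\rho^4$. The right side is thus at most $(\kappa+1)(\rho^2+\rho^4)$.

On the left side,
$$\tfrac12\|W\|_F^2=\sum_i\sin^2\psi_i\ge\sum_i\sin^22\varphi_i\ge4(D^2-D^4).$$
Dividing by $4s\ge2$ gives
$$D^2\le K^2(\rho^2+\rho^4)+D^4+\xi/2.\tag{3}$$

If the first term attains the minimum in $U_\kappa$, then (2) suffices. Otherwise $2(\kappa+1)\rho^2\le1$, and (2) yields $D^4\le(\kappa+1)^2\rho^4+2\xi$. Substitute this into (3) and use $K\le\kappa+1$. ∎

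### 4.2 Pooling Loses a Factor of $\sqrt{\kappa+1}$

**Theorem 4.2 (Pooling).** *Let $\kappa\ge1$. Every mixture of $(\kappa,\rho)$-good datasets satisfies $\mathrm{GSD}^2\le U_\kappa(\rho)\le(\kappa+1)\rho^2$. No constant smaller than $\kappa+1$ is valid for all $k$, even for datasets of rank exactly $k$.*

*Proof.* Let $M$ be a top projector of the mixture. Part 1 of Lemma 4.1 gives $\sum_jw_j\operatorname{tr}(C_jW)\ge0$, so $\operatorname{tr}(C_jW)\ge0$ for some $j$. Apply part 2 to $C_j$ with $\xi=0$.

For sharpness, take integers $r<k$ with $r/k>1/(\kappa+1)$. Let $P$ project onto the first $k$ of $2k$ coordinates. For each $r$-subset $J\subset[k]$, let $C_J$ be diagonal, with entry $1$ at each $i\in[k]\setminus J$, entry $\kappa$ at $k+i$ for each $i\in J$, and zeros elsewhere. Each $C_J$ is $(\kappa,\sqrt r)$-good.

The uniform mixture has entry $1-r/k$ on the first $k$ coordinates and the larger entry $\kappa r/k$ on the others. Its GSD is $\sqrt k$, and $k/r$ can be arbitrarily close to $\kappa+1$. ∎

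The bound does not depend on the number of datasets, their scales or the model dimension.

### 4.3 The Algorithm Matches the Pooling Bound

**Theorem 4.3 (Approximation).** *Suppose some mixture $C^*$ of the trace-one candidates is $(\kappa,\rho)$-good. For $\varepsilon\in(0,1]$ and $T\ge36\ln N/(\varepsilon\gamma(C^*))^2$, Algorithm 1 returns a mixture with*
$$\mathrm{GSD}^2\le U_\kappa(\rho)+\varepsilon .$$
*In particular, $T=\lceil36\kappa^2p^2\varepsilon^{-2}\ln N\rceil$ rounds suffice.*

*Proof.* The losses $\operatorname{tr}(C_jW_t)$ lie in $[-1,1]$. By part 1 of Lemma 4.1, the algorithm's own loss $\operatorname{tr}(C_{w^t}W_t)$ is nonnegative in every round. The regret bound then gives a round $t$ with
$$\operatorname{tr}(C^*W_t)\ge-2\sqrt{\ln N/T}.\tag{4}$$
Apply part 2 with $\xi=\varepsilon/3$. For the last claim, $\gamma(C^*)\ge\lambda_1(C^*)/\kappa\ge1/(\kappa p)$. ∎

The algorithm uses the private data only through $P$. It can be run on any differentially private estimate $\hat P$ with $d(P,\hat P)\le\delta$. The output is then private by post-processing. By the triangle inequality, its GSD is at most $\sqrt{\kappa+1}(\rho+\delta)+\delta+\sqrt\varepsilon$.

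### 4.4 The Whole Curve for $k=1$

Let $\kappa\ge3$ and $c=(\kappa-1)/(\kappa+1)$. For $\theta\in[0,\pi/4]$, define
$$\Omega=\Big\{(\alpha,\beta)\in[0,1]^2:\ \alpha\beta\le c\sqrt{(1-\alpha^2)(1-\beta^2)}\Big\},$$
$$H(\theta)=\max_{(\alpha,\beta)\in\Omega}(\alpha\cos\theta+\beta\sin\theta),\qquad R(\theta)=\sqrt{1-H(\theta)^2}.$$
Lemma A.1 shows that $R$ is an increasing bijection from $[0,\pi/4]$ to $[0,1/\sqrt\kappa]$. Set
$$\Psi_\kappa(\rho)=\begin{cases}\sin R^{-1}(\rho),&\rho<1/\sqrt\kappa,\\ 1,&\rho\ge1/\sqrt\kappa.\end{cases}$$
This curve rises continuously from $0$ toward $1/\sqrt2$ and then jumps to $1$.

**Theorem 4.4 (Rank One).** *Let $k=1$, $\kappa\ge3$ and $\rho,\varepsilon>0$.*

1. *Every mixture of $(\kappa,\rho)$-good datasets has GSD at most $\Psi_\kappa(\rho)$.*
2. *If some mixture of the candidates is $(\kappa,\rho)$-good, Algorithm 1 reaches GSD at most $\Psi_\kappa(\rho)+\varepsilon$ with $T=O_{\kappa,\rho,\varepsilon}(p^2\ln N)$.*
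3. *If $\rho\ne1/\sqrt\kappa$ and $0\le D<\Psi_\kappa(\rho)$, there are two $(\kappa,\rho)$-good datasets in $\mathbb R^3$ whose average has GSD greater than $D$.*
4. *$\Psi_\kappa(\rho)/\rho\to K$ as $\rho\to0$.*

Part 3 and the hardness result for fixed $k$ use the same matrix, which is constructed in Appendix A.

**Lemma 4.5 (Extremal Dataset).** *Under the hypotheses of part 3, let $v$ be the first coordinate vector of $\mathbb R^3$. There is a rational positive semidefinite matrix*
$$C_0=\begin{pmatrix}B&r\\ r^\top&\nu\end{pmatrix},\qquad B\in\mathbb R^{2\times2},$$
*that is $(\kappa,\rho)$-good for $P=vv^\top$, with $\lambda_1(C_0)=1$ and rational $\lambda_2(C_0)>\nu$. The block $B$ has distinct eigenvalues, and its top unit eigenvector $q$ satisfies $1-\langle v,q\rangle^2>D^2$.*

*Proof of Theorem 4.4.* **Parts 1 and 2.** Assume $\rho<1/\sqrt\kappa$, since the claims are trivial otherwise. Fix $\theta_1\in(R^{-1}(\rho),\pi/4]$.

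Suppose that $M$ makes an angle $\varphi\ge\theta_1$ with $P=vv^\top$. Let $e$ be as in Definition 3, and put
$$\theta=\min\{\varphi,\pi/4\},\qquad q=\cos\theta\,v+\sin\theta\,e,\qquad q'=-\sin\theta\,v+\cos\theta\,e.$$
Then $v=\cos\theta\,q-\sin\theta\,q'$, and $M^+$ projects onto $\cos\theta\,q+\sin\theta\,q'$. Hence $\operatorname{tr}(CW)=2\sin(2\theta)\,q^\top Cq'$.

Let $C$ be good, scaled so that $\lambda_1=1$, with top unit eigenvector $u$. Put $\alpha=\langle u,q\rangle$ and $\beta=-\langle u,q'\rangle$. The projections of $q,q'$ onto $u^\perp$ have inner product $\alpha\beta$ and squared norms $1-\alpha^2$ and $1-\beta^2$.

The matrix $I-C$ annihilates $u$ and has spectrum in $[1/\kappa,1]$ on $u^\perp$. There it equals $\frac{\kappa+1}{2\kappa}(I+cS)$ with $\|S\|\le1$. Since $q^\top Cq'=-q^\top(I-C)q'$,
$$\operatorname{tr}(CW)\le\frac{\kappa+1}{\kappa}\sin(2\theta)\Big(c\sqrt{(1-\alpha^2)(1-\beta^2)}-\alpha\beta\Big).\tag{5}$$

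The triple $(\theta,\alpha,\beta)$ lies in the compact set given by
$$\theta\in[\theta_1,\pi/4],\qquad\alpha^2+\beta^2\le1,\qquad|\alpha\cos\theta+\beta\sin\theta|\ge\sqrt{1-\rho^2}.$$
On this set $\sqrt{1-\rho^2}>H(\theta)\ge\cos\theta\ge\sin\theta$. This forces $\alpha\beta>0$ and $(|\alpha|,|\beta|)\notin\Omega$, so the right side of (5) is negative throughout the set. By compactness there is $\xi=\xi(\kappa,\rho,\theta_1)>0$ such that
$$\varphi\ge\theta_1\quad\Longrightarrow\quad\operatorname{tr}(CW)\le-\xi\lambda_1(C)\ \text{ for every good }C.$$

If $M$ is a top projector of a mixture of good datasets, part 1 of Lemma 4.1 now forces $\varphi<\theta_1$. For the algorithm, (4) forces $\varphi<\theta_1$ in some round once $2\sqrt{\ln N/T}<\xi/p$. Taking $\theta_1$ close to $R^{-1}(\rho)$ proves both parts.

**Part 3.** Negating $r$ in $C_0$ gives a second good dataset. The average of the two is $B\oplus\nu$. By interlacing, $\lambda_1(B)\ge\lambda_2(C_0)>\nu$, so the top eigenvector of the average is that of $B$.

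**Part 4.** Lemma A.1 gives $\Psi_\kappa(\rho)\ge(K-o(1))\rho$. Part 3 and Theorem 4.2 give $\Psi_\kappa(\rho)^2\le U_\kappa(\rho)=(K^2+o(1))\rho^2$. ∎

Appending a block $I_{k-1}$ to $P$ and to both datasets extends part 3 to every $k$. So $K$ is the sharp small-distance pooling constant for every $k$, when $\kappa\ge3$.

## 5 No Efficient Algorithm Does Better

We now turn pooling examples into hard instances. Each instance has many slots, and each slot can hold a dataset of one of two types. A good mixture places a single type in every slot. In an unsatisfiable instance, any competitive mixture must blend the types in almost every slot, and so it pays the price of pooling.

### 5.1 Hiding an Assignment of Types

**Lemma 5.1 (Hidden Types).** *Fix a rational $\mu\in(0,1)$, $\Lambda\ge1$ and $\eta>0$. Consider instances consisting of nonnegative rational linear functions of a probability vector $w$: slot weights $a_i,b_i$ for $i\in[n]$, and loads $f_g$. Here $n$ is a perfect square and $\frac1n\sum_i(a_i+b_i)=1$ for all $w$. It is NP-hard to distinguish the following cases.*

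- ***Yes:*** *Some $w$, uniform on a subset, has all loads at most $1$. It has $(a_i,b_i)=(0,1)$ in exactly $\mu n$ slots and $(1,0)$ in the others.*
- ***No:*** *Every $w$ with all loads at most $\Lambda$ satisfies*
$$\frac1n\sum_i\big[(a_i-(1-\mu))^2+(b_i-\mu)^2\big]\le\eta.\tag{6}$$

*Proof.* Choose an integer $S$ and $\zeta\in(0,1)$ with $\Lambda/S+\zeta(1+\Lambda^2)\le\eta$. We reduce from Label Cover with $\delta<\zeta^2/\Lambda$.

**Construction.** The vector $w$ is a distribution on tuples $((z_1,\ell_1),\dots,(z_S,\ell_S))\in(Z\times[L])^S$. Define
$$y_{z\ell}=\frac{|Z|}{S}\sum_{s=1}^S\Pr_w[(z_s,\ell_s)=(z,\ell)],\qquad m_z=\sum_\ell y_{z\ell}.$$
The average of $m_z$ over $z$ is $1$. There are two kinds of loads.

- For each $\mathbf z\in Z^S$, there is a load $h(\mathbf z)=|Z|^S\Pr_w[(z_1,\dots,z_S)=\mathbf z]$.
- For each $z'\in Z'$, take every set of $\lfloor\Lambda/\zeta\rfloor+1$ pairs $(z,\ell)$ such that each $z$ is adjacent to $z'$ and the values $\pi_{zz'}(\ell)$ are distinct. The sum of $y_{z\ell}$ over this set is a load.

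Write $\mu=J_1/J$ with integers $J_1,J$. There is a slot $i=(z,\sigma)$ for each $z\in Z$ and each function $\sigma:[L]\to[J]$, with
$$b_i=\sum_{\ell:\ \sigma(\ell)\le J_1}y_{z\ell},\qquad a_i=m_z-b_i .$$
Repeating all slots equally often makes their number a perfect square. All parameters other than the graph are constants, so the construction has polynomial size.

**Yes case.** Let $w$ be uniform on the tuples that agree with a satisfying labeling. Then $y$ is the indicator of that labeling, and $h\equiv1$. In a load of the second kind, at most one pair projects to the label of $z'$, so the load is at most $1$. Each slot has $(a_i,b_i)\in\{(1,0),(0,1)\}$, and $b_i=1$ for exactly a $\mu$ fraction of the functions $\sigma$.

**No case.** Suppose all loads are at most $\Lambda$. Then $h\le\Lambda$ is a density with respect to the uniform measure on $Z^S$. Let $h_s$ be its marginal densities, so that $m=\frac1S\sum_sh_s\le\Lambda$. The functions $h_s(z_s)-1$ are the projections of $h$ onto mutually orthogonal subspaces of $L^2$. By convexity and Bessel's inequality,
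$$\mathbb E_z(m_z-1)^2\le\frac1S\sum_s\|h_s-1\|_2^2\le\frac{\|h\|_2^2}{S}\le\frac\Lambda S .$$

Call $z$ *heavy* if $y_{z\ell}\ge\zeta$ for some $\ell$, and give it such a label. By the loads of the second kind, the heavy neighbors of any $z'$ project to at most $\Lambda/\zeta$ distinct labels. Give $z'$ the most frequent of these. This satisfies at least a $\zeta/\Lambda$ fraction of the edges at heavy vertices. Since $\delta<\zeta^2/\Lambda$, fewer than a $\zeta$ fraction of the vertices in $Z$ are heavy.

The sum $\sum_\ell y_{z\ell}^2$ is at most $\Lambda^2$ at a heavy vertex and at most $\zeta m_z$ elsewhere. Hence $\mathbb E_z\sum_\ell y_{z\ell}^2\le\zeta(1+\Lambda^2)$.

For fixed $z$ and uniform $\sigma$, the weights $a_i,b_i$ have means $(1-\mu)m_z$ and $\mu m_z$. Each has variance $\mu(1-\mu)\sum_\ell y_{z\ell}^2$. So the left side of (6) is at most $\mathbb E_z(m_z-1)^2+\mathbb E_z\sum_\ell y_{z\ell}^2\le\eta$. ∎

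**Enforcing the Loads.** Both reductions below define a positive semidefinite matrix $C_w$ that is linear in $w$ and has $\operatorname{tr}(PC_w)\le k$. The candidates are its values at the vertices of the simplex. For a constant $\tau>0$, we append a diagonal block $\tau f_g(w)I_k$, orthogonal to $P$, for every load.

In the Yes case these blocks have eigenvalues at most $\tau$. If some load exceeds $\Lambda$, then $\lambda_k(C_w)>\tau\Lambda$. Every top projector $M$ then satisfies $\tau\Lambda M\preceq C_w$, which gives
$$d(P,M)^2\ge k\Big(1-\frac1{\tau\Lambda}\Big).\tag{7}$$

### 5.2 The Factor $\sqrt{\kappa+1}$ Is Optimal

**Theorem 5.2 (Hardness).** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. Given $k$, $P$ and the candidates, it is NP-hard to distinguish the following cases, even when all matrices are diagonal.*

- *The uniform mixture of some subset is $(\kappa,\rho)$-good with $\rho^2=\big(\frac1{\kappa+1}+\varepsilon\big)k$.*
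- *Every mixture has $\mathrm{GSD}^2\ge(1-\varepsilon)k$.*

*Proof.* By slightly decreasing $\kappa$ and $\varepsilon$, we may assume that $\kappa$ is rational. Pick a rational $\mu<1$ with $\frac1{\kappa+1}<\mu\le\frac1{\kappa+1}+\varepsilon$. Set
$$\tau=1-\frac1\kappa,\qquad\Delta=\mu-\frac{1-\mu}\kappa>0,\qquad\Lambda=\frac1{\tau\varepsilon},\qquad\eta=\frac{\varepsilon\Delta^2}{16}.$$
Apply Lemma 5.1 and put $k=n$. Slot $i$ receives a *private* coordinate with entry $a_i$ and a *rival* coordinate with entry $\tau a_i+b_i$. Let $P$ project onto the private coordinates, and append the load blocks.

In the Yes case each slot has entries $(1,\tau)$ or $(0,1)$. Exactly $k$ eigenvalues equal $1$, and the others are at most $\tau$. The condition number is at most $\kappa$, and $\mathrm{GSD}^2=\mu k$.

In the No case, (7) handles mixtures with a load above $\Lambda$. For any other mixture, (6) shows that all but at most $\varepsilon k$ slots satisfy $|a_i-(1-\mu)|<\Delta/4$ and $|b_i-\mu|<\Delta/4$. Note that $\tau(1-\mu)+\mu=1-\mu+\Delta$. In each of these slots, therefore, the private entry is below $t=1-\mu+\Delta/3$ and the rival entry is above $t$.

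Let $M$ be a top projector. If $\lambda_k\ge t$, its range is orthogonal to the private coordinates of all these slots. If $\lambda_k<t$, its range contains the rival coordinates of all these slots. Either way, $\operatorname{tr}(PM)\le\varepsilon k$. ∎

The GSD of a proposed mixture can be evaluated in polynomial time, so finding a mixture is at least as hard as this decision problem. As $\varepsilon\to0$, the ratio of the two distances tends to $\sqrt{\kappa+1}$, matching Theorem 4.3. The gap between the squared distances is proportional to $k$, so a small additive error does not help.

### 5.3 The Curve $\Psi_\kappa$ Is Optimal

**Theorem 5.3 (Hardness for Fixed $k$).** *Fix $k\ge1$, $\kappa\ge3$, $\rho>0$ with $\rho\ne1/\sqrt\kappa$, and $0\le D<\Psi_\kappa(\rho)$. It is NP-hard to distinguish the following cases.*

- *The uniform mixture of some subset is $(\kappa,\rho)$-good.*
- *Every mixture has $\mathrm{GSD}>D$.*

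*Proof.* Take $C_0$ from Lemma 4.5 and put $\tau=\lambda_2(C_0)$. Apply Lemma 5.1 with $\mu=1/2$, with $\Lambda$ large enough that $1-1/(\tau\Lambda)>D^2$, and with a small constant $\eta$ chosen below. Let $x\in\mathbb R^n$ have entries $x_i=(b_i-a_i)/\sqrt n$, and set
$$C_w=\begin{pmatrix}B&rx^\top\\ xr^\top&\nu\operatorname{diag}(a_i+b_i)\end{pmatrix}\oplus I_{k-1}\oplus\bigoplus_g\tau f_gI_k .$$
Let $P$ project onto the span of $v$ and the block $I_{k-1}$.

To check positivity and linearity, let $A_{i,\pm}:\mathbb R^3\to\mathbb R^{2+n}$ fix the first two coordinate vectors and send the third to $\pm\sqrt n$ times the coordinate vector of slot $i$. The first block of $C_w$ equals
$$\frac1n\sum_i\big(a_iA_{i,-}C_0A_{i,-}^\top+b_iA_{i,+}C_0A_{i,+}^\top\big)\succeq0 .$$

In the Yes case, $a_i+b_i=1$ and $\|x\|=1$. A rotation of the slot coordinates turns the first block into $C_0\oplus\nu I_{n-1}$. Since $\nu<\tau$, the mixture has the same condition number and GSD as $C_0$.

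In the No case, (7) again handles loads above $\Lambda$. Otherwise (6) gives $\|x\|^2\le2\eta$. Let $q,q'$ be unit eigenvectors of $B$ with eigenvalues $\beta_1>\beta_2$. Testing $C_w$ on the span of $q$ and the block $I_{k-1}$ shows that $\lambda_k(C_w)\ge\beta_1$. A top projector $M$ commutes with $C_w$, and $\|r\|\le1$, so
$$(\beta_1-\beta_2)\|Mq'\|\le\|(C_w-\beta_2I)q'\|=|\langle r,q'\rangle|\,\|x\|\le\sqrt{2\eta}.$$
The vector $v$ lies in the span of $q$ and $q'$. Hence
$$d(P,M)^2\ge1-\|Mv\|^2\ge1-\Big(|\langle v,q\rangle|+\frac{\sqrt{2\eta}}{\beta_1-\beta_2}\Big)^2 .$$
This exceeds $D^2$ when $\eta$ is a small enough constant. ∎

For $k=1$ this matches Theorem 4.4 at every $\rho\ne1/\sqrt\kappa$. For any fixed $k$, letting $\rho\to0$ matches the constant $K$ in Theorem 4.3. This completes Table 1.

## 6 Limitations and Discussions

For fixed $k\ge2$ and $\kappa\ge3$ we do not determine the whole curve. Theorems 4.3 and 5.3 place the best constant factor between $\sqrt\kappa$ and $\sqrt{\kappa+1}$. Algorithm 1 returns fractional weights, and its mixture need not be $\kappa$-conditioned. The hardness results allow both of these freedoms.

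Our lower bounds are worst-case statements, and we report no experiments. In the hard instances, the trace of the good mixture is large compared with its gap. This is necessary, by Maurey's sampling argument [Pis81]. Draw $S$ trace-one candidates from the weights of $C^*$. Their average $\hat C$ satisfies $\mathbb E\|\hat C-C^*\|_F^2\le1/S$. If $Q$ and $M$ are the respective top projectors of $C^*$ and $\hat C$, then (1) gives
$$\gamma(C^*)\,d(Q,M)^2\le\operatorname{tr}\big((C^*-\hat C)(Q-M)\big)\le\sqrt2\,d(Q,M)\,\|\hat C-C^*\|_F .$$
So searching $N^{O(1/(\varepsilon\gamma(C^*))^2)}$ multisets finds a mixture whose GSD is at most $\mathrm{GSD}(C^*)+\varepsilon$. This search is exponential in the inverse gap, whereas Algorithm 1 is polynomial in it.

Finally, we study GSD at a fixed model, rather than test accuracy. If the private gradient matrix satisfies $G^\top G=P$, then $d(P,M)$ equals the reconstruction error $\|G-GM\|_F$. Our lower bounds therefore also apply to the quantity that drives the risk analysis of [GKW23].

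## 7 Conclusion

Selection by GSD extends from single public datasets to mixtures at a cost set by the condition number. Over all $k$, that cost is a factor of $\sqrt{\kappa+1}$. It is both the worst loss from pooling good datasets and, for $\kappa>1$, the NP-hardness threshold for competing with the best $\kappa$-conditioned mixture. Multiplicative weights with angle doubling attains it.

## Appendix A: Missing Proofs

**Lemma A.1 (Shape of the Curve).** *Let $\kappa\ge3$. Then $R$ is a continuous increasing bijection from $[0,\pi/4]$ to $[0,1/\sqrt\kappa]$, and $R(\theta)\le(1+o(1))\theta/K$ as $\theta\to0$. For $\theta<\pi/4$, the maximum defining $H(\theta)$ is attained at a point with*
$$\alpha>\beta,\qquad\alpha\beta=c\sqrt{(1-\alpha^2)(1-\beta^2)},\qquad\alpha^2+\beta^2\ge1-1/\kappa .$$

*Proof.* Put $A=4\kappa/(\kappa-1)^2$. Squaring shows that $\Omega$ is the part of the nonnegative quadrant where $\alpha^2+\beta^2+A\alpha^2\beta^2\le1$. The radius $\varrho(\omega)$ of its outer boundary at polar angle $\omega$ is symmetric about $\pi/4$ and strictly decreasing on $[0,\pi/4]$. So
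$$H(\theta)=\max_\omega\varrho(\omega)\cos(\theta-\omega)$$
is attained at some $\omega\le\theta$. This gives $\alpha>\beta$ for $\theta<\pi/4$, and equality in the constraint.

For $\theta'<\theta$, take $\omega'=\max\{0,\omega-\theta+\theta'\}$. Neither factor decreases and at least one increases, so $H(\theta')>H(\theta)$. Clearly $H$ is continuous and $H(0)=1$.

On the outer boundary put $y=\alpha\beta$. Then $2y+Ay^2\le1$, so $y\le y_0=(\kappa-1)/(2\kappa)$, with equality at $\alpha=\beta$. This gives $\alpha^2+\beta^2=1-Ay^2\ge1-1/\kappa$. Moreover $(\alpha+\beta)^2=1+2y-Ay^2$ is increasing for $y\le1/A$, and $y_0\le1/A$ because $\kappa\ge3$. Evaluating at $y_0$ gives $H(\pi/4)^2=1-1/\kappa$.

Finally, $(\cos a,\sin b)\in\Omega$ for acute angles with $\tan b=c\tan a$. Taking $a=c\theta$ gives $H(\theta)\ge1-(1-c^2)\theta^2/2-O(\theta^4)$, and $1-c^2=1/K^2$. ∎

*Proof of Lemma 4.5.* We first build a real matrix and then make it rational.

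**Case $\rho>1/\sqrt\kappa$.** Choose $\rho_0$ with $1/\kappa<\rho_0^2<\min\{\rho^2,1/2\}$. Let $u=(\sqrt{1-\rho_0^2},0,\rho_0)$, $u_2=(0,1,0)$ and
$$C_0=uu^\top+(1-1/\kappa)\,u_2u_2^\top.\tag{8}$$
Then $\mathrm{GSD}(C_0)=\rho_0<\rho$ and $\nu=\rho_0^2<1-1/\kappa$. The block $B=\operatorname{diag}(1-\rho_0^2,\,1-1/\kappa)$ has a simple top eigenvalue, with eigenvector orthogonal to $v$.

**Case $\rho<1/\sqrt\kappa$.** Choose $\theta\in(0,R^{-1}(\rho))$ with $\sin\theta>D$, and take $(\alpha,\beta)$ from Lemma A.1. Let
$$q=(\cos\theta,\sin\theta,0),\qquad q'=(-\sin\theta,\cos\theta,0),\qquad u=\alpha q-\beta q'+\big(0,0,\sqrt{1-\alpha^2-\beta^2}\big).$$
The projections $\bar q,\bar q'$ of $q,q'$ onto $u^\perp$ satisfy $\langle\bar q,\bar q'\rangle=\alpha\beta=c\|\bar q\|\|\bar q'\|$. So $u^\perp$ has an orthonormal basis $u_2,u_3$ with
$$\bar q=\sqrt{\frac{1-\alpha^2}{\kappa+1}}\,(\sqrt\kappa\,u_2+u_3),\qquad\bar q'=\sqrt{\frac{1-\beta^2}{\kappa+1}}\,(\sqrt\kappa\,u_2-u_3).$$
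Define $C_0$ by (8). Since $\langle u,v\rangle=H(\theta)$, its GSD is $R(\theta)<\rho$. From $I-C_0=\kappa^{-1}u_2u_2^\top+u_3u_3^\top$ we get
$$q^\top C_0q'=0,\qquad q^\top C_0q=1-\frac{2(1-\alpha^2)}{\kappa+1}>1-\frac{2(1-\beta^2)}{\kappa+1}=q'^\top C_0q'.$$
Thus $q$ is the top eigenvector of $B$, and $1-\langle v,q\rangle^2=\sin^2\theta>D^2$. Since $\operatorname{tr}C_0=2-1/\kappa$,
$$\nu=\frac{2(2-\alpha^2-\beta^2)}{\kappa+1}-\frac1\kappa\le\frac1\kappa<1-\frac1\kappa=\lambda_2(C_0).$$

**Rationality.** In both cases the condition number is exactly $\kappa$, and the other required inequalities are strict. Adding a small positive multiple of $uu^\top$ makes the condition number strictly smaller than $\kappa$. All the inequalities then persist under small perturbations within the positive semidefinite cone.

Rational orthogonal matrices are dense in the orthogonal group. So we may pass to a nearby positive semidefinite matrix with rational eigenvectors and eigenvalues, and rescale it to have $\lambda_1=1$. ∎
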